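# Orthogonal Machine Learning with Large Groups: Minimax Rates for High Dimensional Treatment Effects in Dynamic Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the estimation of many treatment effects in a dynamic panel whose groups are large and whose shocks have an unknown, unstructured covariance within each group. Suppose there are of order $n$ group-periods with $C$ items each, and the effect is $s$-sparse in dimension $d$. Over a wide range of these quantities, the minimax squared error is $s\log(ed/s)/(nC)+\psi/n^2$, where $\psi$ is a sparse eigenvalue of the design in one group-period. Dependence therefore adds one term to the independent-data rate, whereas the usual cluster bound multiplies that rate by $C$. The rate is attained in polynomial time by an Orthogonal Lasso with sequentially updated weights, on which first-stage errors have a second-order effect. A debiased version has standard errors of order at most $(nC)^{-1/2}+n^{-1}$.

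## 1 Introduction

A seller may observe thousands of products for a few hundred weeks. The demand shocks of these products are correlated in ways that the seller cannot specify, and their covariance matrix is too large to estimate consistently. The cautious response is to treat each market-week as one observation. This paper shows that doing so discards most of the information in the data.

The starting point is Semenova, Goldman, Chernozhukov and Taddy (2017), henceforth SGCT. They remove the controls by machine learning and regress outcome residuals on treatment residuals. With an accurate first stage, their Theorems 3.1 and 3.2 give squared errors $d/N$ for least squares and $s\log d/N$ for the Lasso, where $N$ is the sample size. The group size $C$ is fixed in these results. If it grows, the argument gives $d/n$ and $s\log d/n$, with $n=N/C$. The published version (Semenova et al., 2023) leaves clustering for future work.

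I allow $C$ to grow, even to far exceed $n$, and obtain the squared error
$$\frac{s\log(ed/s)}{N}+\frac{\psi}{n^2}.\tag{1.1}$$
The quantity $\psi$ is bounded when prices are interacted with fixed, well-conditioned product characteristics. In that case arbitrary correlation costs only a constant factor once $s\log(ed/s)\geq C/n$. No estimator improves on (1.1), and the estimators of SGCT can have squared error $\psi/n$ whatever their penalty. The whole cross-section may form a single group.

The method rests on one observation. The total variance of the shocks in a group is of order $C$, so only a limited number of cross-sectional directions can be very noisy. The estimator discounts every direction that earlier treatment residuals have already used, so each direction is paid for about once. With many treatments, there are too many directions to discount. An exponential weighting scheme therefore selects the treatments whose scores are noisiest.

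The upper bound for the Lasso contains one further term. It is dominated by (1.1) if $C\log(ed)\leq n^2$, and for every $C$ if $s\log^2(ed)\lesssim n\psi$. I do not claim optimality outside these ranges.

**Literature review.** The paper draws on two lines of research. The first concerns orthogonal and penalized estimation (Chernozhukov et al., 2018) with dependent data. Under strong dependence, the Lasso rates of Belloni et al. (2016) and Chen (2025) are governed by the number of clusters. Gao et al. (2025) obtain full-sample rates under weak cross-sectional dependence or with a fixed number of factors. Chen, Polselli and Clarke (2026) and Chen, Ma and Yu (2026) also use factor structures. Several of these papers allow serial correlation or confounding by the factors, which I do not.

The second line concerns weighted estimation, beginning with Zellner (1962). Bai, Choi and Liao (2021) estimate a sparse covariance. Young and Shah (2024) optimize weights with a parametric working correlation for a scalar effect. Closest in spirit are Armstrong, Weidner and Zeleneev (2022), whose weights have small spectral norm and guard against a bounded number of factors. To my knowledge, neither bound for (1.1) appears in this literature.

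Several tools are borrowed. The initial weight is a linear shrinkage matrix as in Ledoit and Wolf (2004). Its analysis combines the small-ball method of Mendelson (2015) with the Gaussian smoothing of Oliveira (2016). The update resembles recursive least squares (Lai and Wei, 1982), and predictable weights are used by Deshpande et al. (2018). Capped exponential weights come from Warmuth and Kuzmin (2008). Sorted norms of the Lasso score are used by Bellec, Lecué and Tsybakov (2018). The lower bound for the first term of (1.1) is classical (Raskutti, Wainwright and Yu, 2011).

**Structure of the paper.** Section 2 gives the model and the weighting scheme. Section 3 states the results, and Section 4 verifies their high-level conditions. Section 5 concludes. Proofs are in the Appendix.

## 2 Set-Up and Motivation

There are $G\geq1$ groups of $C$ items, observed for $T$ periods. Call a group-period a *block*. Order the blocks by period, then by group, and index them by $t=1,\dots,3n$, where $GT=3n$. Put $N=nC$. Stacking the items of a block gives
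$$Y_t=D_t\beta_0+e_{0t}+U_t,\qquad \mathbb E[U_t\mid\mathcal G_t]=0,\tag{2.1}$$
$$D_t=d_{0t}+V_t,\qquad \mathbb E[V_t\mid\mathcal Z_t]=0,\tag{2.2}$$
where $Y_t\in\mathbb R^C$, $D_t\in\mathbb R^{C\times d}$ and $\|\beta_0\|_0\leq s$, with $1\le s\le d$.

The information sets satisfy $\mathcal F_{t-1}\subset\mathcal Z_t\subset\mathcal G_t\subset\mathcal F_t$. They add, in turn, the controls, treatments and outcomes of block $t$. The terms $e_{0t}$ and $d_{0t}$ are $\mathcal Z_t$-measurable, so they may contain item effects and functions of lagged outcomes. Exogeneity is imposed jointly for the items of a block, as is usual for generalized least squares. This is stronger than the item-by-item condition in SGCT.

Let $l_{0t}=d_{0t}\beta_0+e_{0t}$, and let $\hat d_t,\hat l_t$ be any $\mathcal Z_t$-measurable predictions of $d_{0t},l_{0t}$. Define
$$\tilde Y_t=Y_t-l_{0t},\qquad \hat Y_t=Y_t-\hat l_t,\qquad \hat V_t=D_t-\hat d_t .$$
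Then
$$\hat Y_t=\hat V_t\beta_0+U_t+R_t,\qquad R_t=l_{0t}-\hat l_t-(d_{0t}-\hat d_t)\beta_0.\tag{2.3}$$

### 2.1 Motivating Examples

**Example 1 (Heterogeneous Elasticities).** Let $D_t=\operatorname{diag}(P_t)X_t$, where $P_t$ holds log prices and the $\mathcal Z_t$-measurable matrix $X_t$ holds product characteristics. Write $v_t=P_t-\mathbb E[P_t\mid\mathcal Z_t]$, and let $\hat v_t$ be the residual from a $\mathcal Z_t$-measurable price prediction. Then $V_t=\operatorname{diag}(v_t)X_t$ and $\hat V_t=\operatorname{diag}(\hat v_t)X_t$.

**Example 2 (Unstructured Demand Shocks).** Let $U_t=\sigma_t\Sigma^{1/2}\varepsilon_t$. Here $\varepsilon_t$ is standard Gaussian and independent of $\mathcal G_t$, and $\sigma_t\in[1/2,1]$ is $\mathcal G_t$-measurable. The matrix $\Sigma$ may be any correlation matrix.

Throughout, $\psi\geq1$ is the bound in Assumption 3.3 below, and
$$k=\lceil s\log(ed/s)\rceil\leq d,\qquad \rho=1+C/n,\qquad \tau=nk+\psi C.$$

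**Definition 2.1 (Sequential Weighting Recipe).**

1. Split the blocks into consecutive folds $\mathcal T_1,\mathcal T_2,\mathcal T_3$ of size $n$. Set
$$\hat S=n^{-1}\sum_{t\in\mathcal T_1}Y_tY_t',\qquad A_{2n+1}=I+\hat S/\rho .$$
2. For $t\in\mathcal T_3$ in order, set $W_t=A_t^{-1}$ and let $x_{jt}$ be column $j$ of $W_t\hat V_t$. Once block $t+1$ is observed, record
$$g_{jt}=\min\{1,\ (x_{jt}'\hat Y_{t+1})^2/(\rho C)\}.$$
3. After block $t$, update
$$A_{t+1}=A_t+H_t/\tau,\qquad H_t=\hat V_t\operatorname{diag}(\omega_t)\hat V_t',$$
where $\omega_{jt}=\min\{1,\exp(\sum_{2n<u<t}g_{ju}-\gamma_t)\}$ and $\gamma_t$ is chosen so that $\sum_j\omega_{jt}=k$.
4. Form the loss
$$\mathcal L(b)=\frac1{2N}\sum_{t\in\mathcal T_3}(\hat Y_t-\hat V_tb)'W_t(\hat Y_t-\hat V_tb).$$

Each $W_t$ is $\mathcal F_{t-1}$-measurable, which preserves both Neyman orthogonality and the martingale structure of the score. The second fold is reserved for Section 3.4.

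## 3 Theoretical Results

Limits are taken as $n\to\infty$, and everything except the positive constants $B$ and $\kappa$ may depend on $n$. Unmarked sums and maxima over $t$ run over $\mathcal T_3$. The abbreviation w.h.p. means with probability tending to one.

**Assumption 3.1 (First Stage).** There are numbers $\mathbf m,\mathbf r$ such that w.h.p., for all $s$-sparse unit vectors $\delta$,
$$\sum_t\|(d_{0t}-\hat d_t)\delta\|^2\leq N\mathbf m^2,\qquad \sum_t\|l_{0t}-\hat l_t\|^2\leq N\mathbf r^2,\qquad \sum_t\|R_t\|^2\leq N\mathbf r^2 .$$

If $\mathbf l$ bounds the root mean square error of the outcome prediction, one can take $\mathbf r=\mathbf l+\|\beta_0\|\mathbf m$.

**Assumption 3.2 (Stable Dependence).** There are unknown nonrandom positive semidefinite matrices $\Sigma,\Sigma_Y$, each of trace at most $B^2C$, such that for all blocks:

1. $\mathbb E[\exp(a'U_t)\mid\mathcal G_t]\leq\exp(a'\Sigma a/2)$ for all $a\in\mathbb R^C$.
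2. $\mathbb E[U_tU_t'\mid\mathcal F_{t-1}]+I\succeq\kappa\Sigma$.
3. $\mathbb E[\tilde Y_t\tilde Y_t'\mid\mathcal F_{t-1}]\preceq\Sigma_Y$.
4. $\max_i\hat S_{ii}\leq B^2$ w.h.p.

Assumption 3.2 limits how the dependence changes between blocks, but not its pattern or strength. Example 2 satisfies (1) and (2). For bounded $C$, multiples of the identity can serve as $\Sigma$ and $\Sigma_Y$, and only tail and moment bounds remain.

For a $C\times d$ matrix $X$, let $\phi_k(X)$ be the maximum of $\|X\delta\|^2/C$ over $k$-sparse unit vectors. Let $b_{it}$ be the largest absolute entry in row $i$ of $\hat V_t$.

**Assumption 3.3 (Size of the Design).** $\mathbb E[\phi_k(V_t)\mid\mathcal Z_t]\leq B^2\psi$, and w.h.p.
$$\max_t\phi_k(\hat V_t)\leq B^2\psi,\qquad \max_t\sum_ib_{it}^2\leq B^2C,\qquad \max_i\sum_tb_{it}^2\leq B^2n .$$

Residuals bounded by $B$ always satisfy this with $\psi=k$.

Call a sequence of matrices $W_t$ *admissible* if each is $\mathcal F_{t-1}$-measurable, $W_t^{-1}\succeq I$, and the diagonal entries of $W_t^{-1}$ are at most $\bar a=1+2B^2$.

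**Assumption 3.4 (Restricted Eigenvalue).** For each admissible sequence, w.h.p. the matrix $\hat Q=N^{-1}\sum_t\hat V_t'W_t\hat V_t$ satisfies
$$\delta'\hat Q\delta\geq\kappa\|\delta\|^2\quad\text{whenever }\|\delta\|_1\leq5\sqrt s\,\|\delta\|.$$

For bounded $C$, admissible weights are bounded below, so this is an ordinary restricted eigenvalue condition. For large $C$, it asks that treatments have some item-specific variation. Section 4 makes this precise.

### 3.1 Low Dimensional Regime

Here $s=k=d$, so every $\omega_{jt}$ equals one.

**Definition 3.1 (Weighted Orthogonal Least Squares).** Run the recipe from $A_{2n+1}=I$, and let $\hat\beta$ minimize $\mathcal L$.

**Theorem 3.1 (Weighted Orthogonal Least Squares).** Under Assumptions 3.1, 3.2(1), 3.3 and 3.4,
$$\|\hat\beta-\beta_0\|^2\lesssim_P\frac dN+\frac\psi{n^2}+\mathbf r^2\Big(\mathbf m^2+\frac\psi n\Big).$$

The three terms are the independent-data error, the cost of dependence and the cost of the first stage. In this regime the weights use only the treatment residuals, and nothing about $\Sigma$ is estimated.

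### 3.2 High Dimensional Sparse Regime

**Definition 3.2 (Weighted Orthogonal Lasso).** Let $\hat\beta_L$ minimize $\mathcal L(b)+\lambda\|b\|_1$.

**Theorem 3.2 (Weighted Orthogonal Lasso).** Suppose Assumptions 3.1–3.4 hold and $\log(ed)\leq n$. Put
$$\epsilon^2=\frac kN+\frac\psi{n^2}+\frac{k\log(ed)}{n^3}+\mathbf r^2\Big(\mathbf m^2+\frac\psi n\Big).\tag{3.1}$$
For each $\alpha\in(0,1)$ there is a constant $c_\alpha$, depending only on $\alpha,B,\kappa$, with the following property. If $\lambda\geq c_\alpha\epsilon/\sqrt s$, then with probability at least $1-\alpha-o(1)$,
$$\|\hat\beta_L-\beta_0\|\leq4\sqrt s\,\lambda/\kappa,\qquad \|\hat\beta_L-\beta_0\|_1\leq20\,s\lambda/\kappa .$$

This is the main result. The smallest permitted penalty gives squared error of order $\epsilon^2$. The third term of (3.1) is dominated by the first if $C\log(ed)\leq n^2$, and by the second if $k\log(ed)\leq n\psi$. The first stage enters at second order, because $2\psi\mathbf r^2/n\leq\psi/n^2+\psi\mathbf r^4$.

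For bounded $C$, with $\psi\leq k$ and $\mathbf r\leq1$, the error is of order $\sqrt{k/N}+\mathbf m\mathbf r$. This recovers the rate of SGCT's Theorem 3.2, without its factor $\sqrt s$ on the first-stage product.

**Comparison with feasible generalized least squares.** Keeping the weight fixed at $W_{2n+1}$ gives a shrinkage version of feasible GLS. For it, (6.5) below yields the bound $k/N+k/n^2$. The sequential updates reduce $k$ to $\psi$ in the second term. For example, let $C=n^{3/2}$, $k=\sqrt n$ and $\psi=1$, with $d$ polynomial in $n$ and known reduced forms. The cluster bound is $n^{-1/2}$ and the fixed-weight bound is $n^{-3/2}$. Theorem 3.2 gives $n^{-2}$, the independent-data rate.

### 3.3 Lower Bounds

Say that a rate $\varrho_n$ is *unavoidable* in a family of models if every sequence of estimators $\tilde\beta$ satisfies
$$\liminf_n\mathrm P(\|\tilde\beta-\beta_0\|^2\geq c\varrho_n)\geq1/4$$
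along some sequence in the family, where $c>0$ is absolute. Estimators may use all $3n$ blocks.

**Theorem 3.3 (Minimax Lower Bound).** Suppose
$$n\leq C,\quad \log C=o(n),\quad \psi\leq s\wedge n,\quad k\log(ed/k)\leq\psi C,\quad \psi s\log(ed)=o(N).$$
Consider models with i.i.d. blocks, reduced forms known to be zero, and Gaussian disturbances independent of the treatments, which satisfy Assumptions 3.1–3.4 with suitable absolute constants.

(a) The rate $k/N+\psi/n^2$ is unavoidable.

(b) Replace $d$ and $s$ by a suitable $d_0\asymp\psi$. Then the rate $\psi/n$ is unavoidable for estimators that depend only on $(V_t'V_t,V_t'Y_t)_{t\le3n}$.

(c) In the dimension of (b), drop Assumption 3.2 and the independence of disturbances and treatments. Require only that $U_t$ be conditionally centered Gaussian with bounded variances. Then $\psi/n$ is unavoidable for all estimators.

Parts (a) and (b) show that (1.1) is the minimax rate and that SGCT's least squares and Lasso estimators miss it. The term $\psi/n^2$ is the cost of not knowing $\Sigma$: in the models used for (a), the infeasible weight $(I+\Sigma)^{-1}$ attains $k/N$. Part (c) shows that some stability of the dependence is necessary. If $C\leq n$ and $\psi\le k$, then (1.1) is simply the classical rate $k/N$.

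### 3.4 Debiased Weighted Orthogonal Lasso

For inference I specialize to Example 1. Put $\ell=\log(dN)$ and $N_*=N/\rho$, so that $1/N_*=1/N+1/n^2$. Let $\mathbf e_j$ be the $j$th coordinate vector.

**Assumption 3.5 (Prices and Characteristics).**

1. The entries of $X_t,v_t,\hat v_t$ are bounded by $B$, and $\mathbb E[v_tv_t'\mid\mathcal Z_t]=\Gamma\succeq\kappa I$ for a nonrandom $\Gamma$.
2. W.h.p., $n^{-1}\sum_{t\in\mathcal T_2\cup\mathcal T_3}\|\hat v_t-v_t\|_\infty^2\leq\mathbf p^2$, where $\mathbf p\to0$.
3. There are observed $\mathcal Z_t$-measurable vectors $h_{jt}$ with $\|h_{jt}\|\leq B\sqrt C$ such that, w.h.p., $\max_j\|N^{-1}\sum_tX_t'h_{jt}-\mathbf e_j\|_\infty\leq\mu$.

Part (3) is the approximate inversion step of Javanmard and Montanari (2014), applied to the characteristics alone. If $X_t=X$ and $X'X/C\succeq B^{-2}I$, then $h_{jt}=X(X'X/C)^{-1}\mathbf e_j$ gives $\mu=0$.

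**Definition 3.3 (Debiased Weighted Orthogonal Lasso).** Let $W=W_{2n+1}$, $M_t=\operatorname{diag}(\hat v_t)W\operatorname{diag}(\hat v_t)$ and $\hat M=n^{-1}\sum_{t\in\mathcal T_2}M_t$. With $w_{jt}=W\operatorname{diag}(\hat v_t)\hat M^{-1}h_{jt}$ and $\hat U_t=\hat Y_t-\hat V_t\hat\beta_L$, set
$$\check\beta_j=\hat\beta_{L,j}+\frac1N\sum_tw_{jt}'\hat U_t,\qquad \hat\Omega_j=\frac{N_*}{N^2}\sum_t(w_{jt}'\hat U_t)^2 .$$

**Theorem 3.4 (Inference on Single and Many Coefficients).** Add Assumption 3.5 to the conditions of Theorem 3.2. Suppose $\sqrt s\lambda/\epsilon\to\infty$, $\ell^3=o(n)$, and
$$\sqrt{N_*}\Big\{s\lambda\big(\mu+\mathbf p^2+\sqrt{\ell/n}\big)+\mathbf r\big(\mathbf p+\sqrt{\ell/n}\big)\Big\}\to0.\tag{3.2}$$
Let $\xi_{jt}=\sqrt{N_*}\,w_{jt}'U_t/N$ and $\Omega_j=\sum_t\mathbb E[\xi_{jt}^2\mid\mathcal G_t]$.

(a) Uniformly in $j$, $\sqrt{N_*}(\check\beta_j-\beta_{0,j})=\sum_t\xi_{jt}+o_P(1)$ and $\hat\Omega_j=\Omega_j+o_P(1)$. W.h.p., $\max_j\Omega_j$ is bounded by a constant.

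(b) Suppose $h_{jt}$ and $\operatorname{Var}(U_t\mid\mathcal G_t)$ are nonrandom, and $\Omega_j$ is w.h.p. bounded away from zero. Then $\sqrt{N_*/\hat\Omega_j}\,(\check\beta_j-\beta_{0,j})\to_dN(0,1)$.

(c) If $d\to\infty$, then for every fixed $\eta>0$, w.h.p.
$$|\check\beta_j-\beta_{0,j}|\leq\sqrt{2(\hat\Omega_j+\eta)\log d\,/N_*}\quad\text{for all }j.$$

When $C\geq n$, the intervals in (b) have length of order $1/n$, compared with the cluster rate $1/\sqrt n$. The band in (c) is conservative.

## 4 Verification of High-Level Conditions

**Lemma 4.1 (Item-Specific Variation).** Let $\kappa_0>0$ be fixed. Assumption 3.4 holds, with $\kappa$ depending only on $B$ and $\kappa_0$, in each of the following cases.

(a) In Example 1, $X_t=X$ is nonrandom and $\|X\delta\|^2\geq\kappa_0C\|\delta\|^2$ whenever $\|\delta\|_1\le5\sqrt s\|\delta\|$. Also $\|\hat v_t\|_\infty\leq B$, $\mathbb E[v_tv_t'\mid\mathcal Z_t]\succeq\kappa_0I$, and $\log C=o(n)$.

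(b) Assumption 3.3 holds, and $\hat V_t=F_t+\Xi_t$, where $F_t$ is adapted to a filtration $\mathcal H_t\supset\mathcal F_{t-1}$. Moreover:

- Given $\mathcal H_t$, the rows $\Xi_{it}$ are independent and centered, with covariances $\Gamma_{it}$, and $\mathbb E[e^{a'\Xi_{it}}\mid\mathcal H_t]\leq e^{B^2a'\Gamma_{it}a/2}$ for all $a$.
- $\delta'\Gamma_{it}\delta\leq\chi$ for all $s$-sparse unit $\delta$, where $\chi s\log(ed)=o(N)$.
- W.h.p., $\sum_{i,t}\delta'\Gamma_{it}\delta\geq\kappa_0N$ for all $c_3s$-sparse unit $\delta$, where $c_3$ is an integer depending only on $B,\kappa_0$.

Both cases allow strong common movements in prices.

**Example 3 (Unrestricted Item Effects).** Take case (a) with $G=1$. Suppose $\phi_k(X)$, $\|X\beta_0\|_\infty$ and the entries of $X,v_t,\tilde Y_t$ are bounded. Then $\psi=1$ is allowed, since $\phi_k(\hat V_t)\leq B^2\phi_k(X)$.

Suppose the price and outcome reduced forms each equal an item effect plus a term that is predicted with uniform error $\mathbf a\le1$. Estimate the item effects by average residuals over $\mathcal T_1$. Azuma's inequality gives $\mathbf m,\mathbf r\lesssim\mathbf a+\sqrt{\log N/n}$. Under Assumption 3.2, with $\log(ed)\leq n\wedge(n^2/C)$, the squared error is therefore of order at most
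$$k/N+\log^2N/n^2+\mathbf a^4 .$$
No sparsity of the item effects is needed.

## 5 Conclusion

With suitable weights, unknown dependence within large groups adds $\psi/n^2$ to the squared error of orthogonal estimation, and this cost cannot be avoided. Three questions remain open: whether the third term of (3.1) can be removed, what the exact rate is when $\psi>s\wedge n$, and how to choose $k$, $\psi$ and $\lambda$ from the data.

## 6 Appendix

**Notation.** The letter $c$ denotes positive constants that depend only on $B,\kappa,\kappa_0$. Bounds written with $\lesssim_P$ hold with probability $1-\alpha-o(1)$, with a constant that may also depend on $\alpha$. For a nonnegative vector $q$, $\operatorname{top}_k(q)$ is the sum of its $k$ largest entries. Let $\|z\|_{(s)}=\max_{|J|=s}\|z_J\|$ and $\varphi(z)=\min(1,z^2)$. The entrywise product is $\circ$.

Three standard facts are used.

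- **(F1)** If $E_1,\dots,E_n$ are symmetric $C\times C$ martingale differences with $\|E_t\|\leq b$, then $\mathrm P(\|\sum E_t\|\geq x)\leq2Ce^{-x^2/(8nb^2)}$ (Tropp, 2012, Theorem 7.1).
- **(F2)** If $\xi$ has independent, centered, unit-variance entries that are sub-Gaussian with parameter $B$, then $\mathbb Ee^{u(\xi'K\xi-\operatorname{tr}K)}\leq e^{cu^2\|K\|_F^2}$ for $|u|\leq1/(c\|K\|)$. This is the integrated form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013).
- **(F3)** The singular values of an $m\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$. For independent signs, the same holds with $c(\sqrt p+x)$ (Vershynin, 2012, Corollary 5.35 and Theorem 5.39).

### 6.1 Proofs of the Main Results

**Proof of Theorems 3.1 and 3.2.** Let $\mathcal E$ be the event on which the high-probability bounds of Assumptions 3.1 and 3.3 hold. For Theorem 3.2, include also Assumption 3.2(4) and the conclusion of Lemma 6.2. Then $\mathrm P(\mathcal E)\to1$.

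*Step 1: the weights.* On $\mathcal E$,
$$(A_t)_{ii}\leq1+B^2+\frac k\tau\sum_ub_{iu}^2\leq\bar a .$$
Replacing $W_t$ by $I$ whenever this fails gives an admissible sequence that agrees with $W_t$ on $\mathcal E$. Hence Assumption 3.4 applies to the recipe.

The vector $\omega_t$ is a convex combination of indicators of sets of size $k$. So on $\mathcal E$, $\|H_t\|\leq C\phi_k(\hat V_t)\leq B^2\psi C\leq B^2\tau$. By the Woodbury identity and $W_t\preceq I$,
$$W_t-W_{t+1}=W_tH_t^{1/2}\big(\tau I+H_t^{1/2}W_tH_t^{1/2}\big)^{-1}H_t^{1/2}W_t\succeq\frac{W_tH_tW_t}{\tau+\|H_t\|}.$$
Put $K_t=W_tH_tW_t\,1\{\|H_t\|\leq B^2\tau\}$. This matrix is $\mathcal F_t$-measurable, and the indicator is one on $\mathcal E$. Summing gives, on every sample path,
$$\sum_tK_t\preceq(1+B^2)\tau I.\tag{6.1}$$

*Step 2: first-stage terms.* By (2.3), the score $-\nabla\mathcal L(\beta_0)$ equals $Z=Z_1+Z_2+Z_3$, where
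$$Z_1=\frac1N\sum_t\hat V_t'W_tU_t,\quad Z_2=\frac1N\sum_tV_t'W_tR_t,\quad Z_3=\frac1N\sum_t(d_{0t}-\hat d_t)'W_tR_t .$$
Cauchy–Schwarz gives $\|Z_3\|_{(s)}\leq\mathbf m\mathbf r$ on $\mathcal E$.

The summands of $NZ_2$ are centered given $\mathcal Z_t$. The quantity $\operatorname{top}_k(q)$ of Lemma 6.4(ii) for this martingale is at most
$$C\sum_t\big(\phi_k(V_t)+\mathbb E[\phi_k(V_t)\mid\mathcal Z_t]\big)\|R_t\|^2 .$$
Multiply term $t$ by the $\mathcal Z_t$-measurable indicator of $\sum_{2n<u\leq t}\|R_u\|^2\leq N\mathbf r^2$. The sum is unchanged on $\mathcal E$, and now has expectation at most $2B^2\psi CN\mathbf r^2$. Markov's inequality and Lemma 6.4 give
$$\|Z_2+Z_3\|_{(s)}^2\lesssim_P\mathbf r^2(\mathbf m^2+\psi/n).\tag{6.2}$$

*Step 3: Theorem 3.1.* From now on let $q_{jt}=x_{jt}'\Sigma x_{jt}$ and $q_j=\sum_tq_{jt}$. By Assumption 3.2(1), Lemma 6.4(i) applies to $NZ_1$ with these values, conditioning on $\mathcal G_t$. If $k=d$, then (6.1) gives, on $\mathcal E$,
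$$\operatorname{top}_d(q)=\operatorname{tr}\Big(\Sigma\sum_tK_t\Big)\leq c\tau C .$$
Thus $\|Z_1\|^2\lesssim_P\tau C/N^2=d/N+\psi/n^2$. When $s=d$, the cone in Assumption 3.4 is all of $\mathbb R^d$. So $\|\hat\beta-\beta_0\|\leq\|Z\|/\kappa$ w.h.p., which proves Theorem 3.1.

*Step 4: the observed gains are small.* Now consider Theorem 3.2, and let $\bar g_j=\sum_{2n<t<3n}g_{jt}$. On $\mathcal E$,
$$\rho C\sum_{t<3n}\omega_t'g_t\leq\sum_{t<3n}\hat Y_{t+1}'K_t\hat Y_{t+1}\leq2\sum_{t<3n}\tilde Y_{t+1}'K_t\tilde Y_{t+1}+2B^2\psi CN\mathbf r^2 .$$
By Assumption 3.2(3) and (6.1), the last sum has expectation at most $c\tau C$. Lemma 6.3 then yields
$$\rho C\operatorname{top}_k(\bar g)\lesssim_P\tau C+\psi CN\mathbf r^2+\rho Ck\log(ed).\tag{6.3}$$

*Step 5: the gains control the variances.* A variable $g\in[0,1]$ satisfies $\mathbb Ee^{-g}\leq e^{-\mathbb Eg/2}$. Hence $\exp\sum_t(\mathbb E[g_{jt}\mid\mathcal F_t]/2-g_{jt})$ has expectation at most one. With probability at least $1-\alpha$,
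$$\sum_{t<3n}\mathbb E[g_{jt}\mid\mathcal F_t]\leq2\bar g_j+2\log(d/\alpha)\quad\text{for all }j.\tag{6.4}$$
On $\mathcal E$, Lemma 6.2 gives $\Sigma\preceq c\rho A_t$. Therefore
$$W_t\Sigma W_t\preceq c\rho I,\qquad q_{jt}\leq c\rho C.\tag{6.5}$$

If $\|x_{jt}\|^2>\kappa q_{jt}/2$, then $q_{jt}\leq2B^2C/\kappa$ on $\mathcal E$. Otherwise apply Lemma 6.1 to block $t+1$, with $a=x_{jt}/\sqrt{\rho C}$ and $y=\hat Y_{t+1}$. Together with (6.5), it gives $q_{jt}\leq c\rho C\,\mathbb E[g_{jt}\mid\mathcal F_t]$. Sum over $t$, using (6.4), and use (6.5) for the last block. This gives
$$q_j\leq c\rho C\big(\bar g_j+\log(ed/\alpha)\big)+cN\quad\text{for all }j.$$
Since $kN\leq\tau C$, the right side of (6.3) also bounds $\operatorname{top}_k(q)$.

Lemma 6.4(i) now gives
$$\|Z_1\|_{(s)}^2\lesssim_P\frac kN+\frac\psi{n^2}+\frac{\psi\mathbf r^2}n+\frac{k\log(ed)}n\Big(\frac1N+\frac1{n^2}\Big).$$
With (6.2) and $\log(ed)\leq n$, this shows $\|Z\|_{(s)}\lesssim_P\epsilon$.

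*Step 6: the Lasso.* For large $c_\alpha$, the event $\|Z\|_{(s)}\leq\sqrt s\lambda/2$ has probability at least $1-\alpha-o(1)$. On it, all but the $s$ largest coordinates of $Z$ are at most $\lambda/2$ in absolute value. So $\delta=\hat\beta_L-\beta_0$ satisfies $2Z'\delta\leq\lambda\|\delta\|_1+\sqrt s\lambda\|\delta\|$.

Let $J$ be the support of $\beta_0$. Optimality gives $\delta'\hat Q\delta\leq2Z'\delta+2\lambda(\|\delta_J\|_1-\|\delta_{J^c}\|_1)$, and hence
$$\delta'\hat Q\delta+\lambda\|\delta_{J^c}\|_1\leq4\sqrt s\lambda\|\delta\| .$$
Thus $\|\delta\|_1\leq5\sqrt s\|\delta\|$, and Assumption 3.4 gives both bounds. ∎

**Proof of Theorem 3.3.** For (a), it suffices to treat the two terms separately.

*Step 1: the term $k/N$.* Let $V_t$ have independent sign entries and let $U_t\sim N(0,I)$. By (F3) and a union bound over supports,
$$C\phi_k(V_t)\leq c\{C+k\log(ed/k)+x\}\quad\text{with probability at least }1-2e^{-x}.\tag{6.6}$$
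Integrating, and also taking $x=n$, verifies Assumption 3.3. Lemma 4.1(b) with $\chi=1$ gives Assumption 3.4. For $\|\beta\|\leq1$, Assumption 3.2 holds with multiples of $I$; part (4) follows from Bernstein's inequality and $\log C=o(n)$.

The Kullback–Leibler divergence from the model with $\beta=0$ is $3N\|\beta\|^2/2$. Apply Lemma 6.5 with $\|\beta\|^2$ a small multiple of $k/N=o(1)$.

*Step 2: models for the term $\psi/n^2$.* Let $d_0=\lceil c_4\psi\rceil$ for a small absolute $c_4$, and put $p=6n$ and $\nu=100p$. Given $\Lambda\in\mathbb R^{C\times\nu}$, set
$$v_t=\Lambda f_t/\sqrt\nu+\xi_t,\qquad U_t=\Lambda u_t/\sqrt\nu+\varepsilon_t,$$
where $f_t,u_t,\xi_t,\varepsilon_t$ are independent standard Gaussian vectors. The first $d_0$ columns of $V_t$ are $v_t\zeta_t'$, with $\zeta_t$ a vector of independent signs. The remaining entries are independent signs.

Let $\beta$ be supported on the first $d_0$ coordinates, with $\|\beta\|^2=c_5d_0/n^2$. Then $Y_t=\theta_tv_t+U_t$, where $\theta_t=\zeta_t'\beta$. For small $c_5$, $|\theta_t|\leq\sqrt{c_5}\,d_0/n\leq1/30$.

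Draw $\Lambda$ with independent standard Gaussian entries. By chi-squared tail bounds and (F3), w.h.p. the matrix $\Sigma=I+\Lambda\Lambda'/\nu$ satisfies $\max_i\Sigma_{ii}\leq3$ and $\|\Sigma\|\leq cC/n$. Call such $\Lambda$ good.

For good $\Lambda$, Assumption 3.2(1)–(3) holds with $\Sigma_Y=2\Sigma$. Gaussian concentration gives, w.h.p., $\max_t\|v_t\|^2\leq cC$ and $\max_i\sum_{t\le3n}(v_{it}^2+U_{it}^2)\leq cn$. The first $d_0$ columns add at most $d_0\|v_t\|^2/C$ to $\phi_k$. With (6.6), this verifies Assumptions 3.2(4) and 3.3.

For Assumption 3.4, apply Lemma 4.1(b) with $\mathcal H_t$ generated by the past and $(f_t,\zeta_t)$. Here $\Gamma_{it}=\operatorname{diag}(\zeta_t\zeta_t',I)$ and $\chi=d_0$. By (F3), $n^{-1}\sum_t\zeta_t\zeta_t'\succeq I/2$ w.h.p. if $c_4$ is small.

*Step 3: reduction to a Wishart law.* Let $F=[f_1,\dots,f_{3n},u_1,\dots,u_{3n}]$ and $A=F'F/\nu$. The law $\pi$ of $A$ has density proportional to $e^{f(A)}$ on positive definite matrices, where
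$$f(A)=\tfrac{\nu-p-1}2\log\det A-\tfrac\nu2\operatorname{tr}A .$$
Define the $p\times p$ matrices
$$\Theta=\begin{pmatrix}0&\operatorname{diag}(\theta)\\0&0\end{pmatrix},\qquad \Psi(A)=(I+\Theta)'(I+A)(I+\Theta)-I .$$
Integrate out $\Lambda$. Given $(\zeta,F)$, the rows of $[v_1,\dots,v_{3n},Y_1,\dots,Y_{3n}]$ are i.i.d. $N(0,I+\Psi(A))$. So, given $\zeta$, the data are generated from $\Psi(A)$ by a kernel that does not depend on $\beta$.

Let $\mathcal B=\{I/2\preceq A\preceq2I\}$. By (F3), $\pi(\mathcal B)\to1$. Let $\pi_{\mathcal B}$ be $\pi$ conditioned on $\mathcal B$. The affine map $\Psi$ has Jacobian $\det(I+\Theta)^{p+1}=1$. Hence
$$\mathrm{KL}(\pi_{\mathcal B}\circ\Psi^{-1}\,\|\,\pi)=-\log\pi(\mathcal B)+\mathbb E_{\pi_{\mathcal B}}[f(A)-f(\Psi(A))].\tag{6.7}$$

*Step 4: the divergence.* Write $\Psi(A)-A=E_1+E_2$, where $E_1=\Theta'(I+A)+(I+A)\Theta$ and $E_2=\Theta'(I+A)\Theta\succeq0$. On $\mathcal B$, $\|E_1+E_2\|\leq1/4$ and $\|E_1+E_2\|_F\leq7\|\theta\|$. The segment from $A$ to $\Psi(A)$ therefore stays above $I/4$. Taylor's theorem gives
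$$f(A)-f(\Psi(A))\leq-\langle\nabla f(A),E_1\rangle-\langle\nabla f(A),E_2\rangle+196\nu\|\theta\|^2 .$$
The second term is at most $(\nu/2)\operatorname{tr}E_2\leq2\nu\|\theta\|^2$.

The first term has mean zero. Indeed, with $O=\operatorname{diag}(I,-I)$, the map $A\mapsto OAO$ preserves $\pi_{\mathcal B}$. It reverses the sign of that term because $O\Theta O=-\Theta$.

Since $\mathbb E\|\theta\|^2=3n\|\beta\|^2$, the average of (6.7) over $\zeta$ is at most $o(1)+cc_5d_0$. By data processing, this bounds the divergence of the data law, conditioned on $\mathcal B$, from the unconditioned law at $\beta=0$. For small $c_5$, Lemma 6.5 applies with $s_0=d_0$. Removing the conditioning and restricting to good $\Lambda$ each change probabilities by $o(1)$. So some $\beta$ and some good $\Lambda$ give squared error at least $c\psi/n^2$ with probability at least $1/4-o(1)$. This proves (a).

*Step 5: parts (b) and (c).* Take $V_t=v_t\zeta_t'$ with $d_0$ columns and $v_t=2f_t\mathbf 1+\xi_t$, where $f_t$ and the entries of $\xi_t,\zeta_t$ are independent signs. Let $u_t\sim N(0,1)$ be independent of these, and let $\|\beta\|^2$ be a small multiple of $d_0/n$.

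For (b), take $U_t=u_t\mathbf 1$. The assumptions hold with $\Sigma=\mathbf 1\mathbf 1'$ and $\Sigma_Y=\mathbb EY_tY_t'$, by boundedness, the law of large numbers and Lemma 4.1(b). The estimator is a function of $(\zeta_t,v_t,v_t'Y_t)_t$. Given $(\zeta_t,v_t)$,
$$v_t'Y_t\sim N\big(\theta_t\|v_t\|^2,(\mathbf 1'v_t)^2\big),\qquad \|v_t\|^2\leq9C,\qquad |\mathbf 1'v_t|\geq C .$$
So the divergence of these statistics from their law at $\beta=0$ is at most $cn\|\beta\|^2$.

For (c), take $U_t=u_tv_t$. Then $Y_t=(\theta_t+u_t)v_t$, and the divergence of the full data is $3n\|\beta\|^2/2$. Lemma 6.5 finishes both parts. ∎

**Proof of Theorem 3.4.** By Theorem 3.2, $\delta=\hat\beta_L-\beta_0$ satisfies $\|\delta\|_1\leq cs\lambda$ w.h.p. Put $\Delta_t=\hat v_t-v_t$, $M=W\circ\Gamma$ and $a_{jt}=\hat M^{-1}h_{jt}$.

*Step 1: the matrix $\hat M$.* For $t>n$,
$$\mathbb E[M_t\mid\mathcal Z_t]=M+\operatorname{diag}(\Delta_t)W\operatorname{diag}(\Delta_t),$$
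and the last matrix has norm at most $\|\Delta_t\|_\infty^2$. By (F1), $\|\hat M-M\|\lesssim_P\mathbf p^2+\sqrt{\ell/n}$. The Schur product theorem gives $M\succeq\kappa\min_iW_{ii}\,I$, and $W_{ii}\geq1/(W^{-1})_{ii}\geq1/(1+B^2)$ w.h.p.

So there is an $\mathcal F_{2n}$-measurable event, of probability tending to one, on which $\|a_{jt}\|\leq c\sqrt C$ and $W\Sigma W\preceq c\rho I$. Work on this event. There, $\xi_{jt}$ is conditionally sub-Gaussian with variance proxy $cN_*\rho C/N^2=c/n$. In particular $\Omega_j\leq c$.

*Step 2: part (a).* By (2.3),
$$\check\beta_j-\beta_{0,j}=\frac1N\sum_tw_{jt}'(U_t+R_t)+\Big(\mathbf e_j-\frac1N\sum_tX_t'M_ta_{jt}\Big)'\delta .$$
Write $M_ta_{jt}=h_{jt}+(M_t-\hat M)a_{jt}$. The entries of $X_t'(M_t-\mathbb E[M_t\mid\mathcal Z_t])a_{jt}$ are martingale differences bounded by $cC$. By Azuma's inequality and Step 1, the vector multiplying $\delta$ has supremum norm $O_P(\mu+\mathbf p^2+\sqrt{\ell/n})$, uniformly in $j$.

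Next split $\hat v_t=v_t+\Delta_t$ in $N^{-1}\sum_tw_{jt}'R_t$. The $\Delta_t$ part is at most $c\mathbf p\mathbf r$ w.h.p., by Cauchy–Schwarz. The $v_t$ part is a martingale whose increments have the predictable bound $c\sqrt C\|R_t\|/N$. After stopping as in the proof of (6.2), it is $O_P(\mathbf r\sqrt{\ell/n})$ uniformly in $j$. Condition (3.2) gives the expansion.

Bernstein's inequality gives $\max_j|\sum_t\xi_{jt}^2-\Omega_j|\lesssim_P\sqrt{\ell/n}$. Also, by (3.2),
$$\max_j\frac{N_*}{N^2}\sum_t\{w_{jt}'(\hat U_t-U_t)\}^2\lesssim_P\frac{N_*}n(\mathbf r^2+s^2\lambda^2)\to0 .$$
Together these show that $\hat\Omega_j=\Omega_j+o_P(1)$ uniformly.

*Step 3: part (b).* Here $\Omega_j=\sum_t\hat v_t'\Pi_t\hat v_t$, where each $\Pi_t\succeq0$ is $\mathcal F_{2n}$-measurable and satisfies $z'\Pi_tz\leq c\|z\|_\infty^2/n$. Chebyshev's inequality gives
$$\Omega_j=\sum_t\operatorname{tr}(\Pi_t\Gamma)+O_P(\mathbf p^2+n^{-1/2}).$$
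Divide the $\xi_{jt}$ by the square root of this $\mathcal F_{2n}$-measurable sum. Their conditional variances then sum to $1+o_P(1)$, and their conditional fourth moments sum to $O_P(1/n)$. These two conditions imply the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1).

*Step 4: part (c).* For $|u|\leq\sqrt n$, expanding the exponential gives
$$\log\mathbb E[e^{u\xi_{jt}}\mid\mathcal G_t]\leq u^2\mathbb E[\xi_{jt}^2\mid\mathcal G_t]/2+c|u|^3n^{-3/2}.$$
Fix $z>0$, and take $x^2=2(z+\eta/4)\log d$ and $u=\pm x/z$. Since $\ell^3=o(n)$, for large $n$,
$$\mathrm P\Big(\Big|\sum_t\xi_{jt}\Big|\geq x,\ \Omega_j\leq z\Big)\leq3d^{-1-\eta/(4z)} .$$
Take a union bound over $j$ and over the finitely many positive multiples $z$ of $\eta/4$ needed to cover $[0,c]$. W.h.p., $|\sum_t\xi_{jt}|\leq\sqrt{2(\Omega_j+\eta/2)\log d}$ for all $j$. Part (a) completes the proof. ∎

**Proof of Lemma 4.1.** Admissible weights satisfy $W_t\preceq I$ and $(W_t)_{ii}\geq1/\bar a$.

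(a) Let $M_t=W_t\circ\hat v_t\hat v_t'$. Then $\|M_t\|\leq B^2$, and the Schur product theorem gives $\mathbb E[M_t\mid\mathcal Z_t]\succeq(\kappa_0/\bar a)I$. By (F1), $n^{-1}\sum_tM_t\succeq\kappa_0I/(2\bar a)$ w.h.p. Since $\hat Q=C^{-1}X'(n^{-1}\sum_tM_t)X$, the claim follows.

(b) Fix a $c_3s$-sparse unit vector $\delta$. Write $\hat V_t\delta=f+L\xi$, where $f=F_t\delta$, $L$ is the diagonal matrix of conditional standard deviations, and $\xi$ is standardized. Splitting $\delta$ into $c_3$ pieces that are $s$-sparse shows $\|L\|^2\leq c_3\chi$. For $K=LW_tL$, it follows that
$$\|K\|\leq c_3\chi,\qquad \|K\|_F^2\leq c_3\chi\operatorname{tr}K,\qquad \|LW_tf\|^2\leq c_3\chi\,f'W_tf .$$
Let $u$ be a small multiple of $1/(c_3\chi)$. Cauchy–Schwarz and (F2) give
$$\log\mathbb E[e^{-u\delta'\hat V_t'W_t\hat V_t\delta}\mid\mathcal H_t]\leq-uf'W_tf+4u^2B^2\|LW_tf\|^2-u\operatorname{tr}K+cu^2\|K\|_F^2\leq-\tfrac u2\operatorname{tr}K .$$
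Also $\operatorname{tr}K\geq\sum_i\delta'\Gamma_{it}\delta/\bar a$. So the probability that $\delta'\hat Q\delta\leq\kappa_0/(4\bar a)$ while $\sum_{i,t}\delta'\Gamma_{it}\delta\geq\kappa_0N$ is at most $e^{-u\kappa_0N/(4\bar a)}$.

W.h.p. $\max_j\hat Q_{jj}\leq B^2$, so that $\|\hat Q^{1/2}z\|\leq B\|z\|_1$ for all $z$. On each support take a net whose mesh is a small multiple of $(c_3s)^{-1/2}$. The union of these nets has at most $e^{cs\log(ed)}$ points. Thus w.h.p. $\delta'\hat Q\delta\geq\kappa_1:=\kappa_0/(16\bar a)$ for all $c_3s$-sparse unit vectors.

The last step is the transfer argument of Oliveira (2016). Given any $\delta\ne0$, let $\bar\delta$ be the average of $c_3s$ independent vectors, each equal to $\|\delta\|_1\operatorname{sign}(\delta_j)\mathbf e_j$ with probability $|\delta_j|/\|\delta\|_1$. Expanding $\mathbb E\,\bar\delta'(\hat Q-\kappa_1I)\bar\delta\geq0$ gives
$$\delta'\hat Q\delta\geq\kappa_1\|\delta\|^2-B^2\|\delta\|_1^2/(c_3s-1).$$
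Choosing $c_3\geq2+100B^2/\kappa_1$ gives Assumption 3.4 with $\kappa=\kappa_1/2$. ∎

### 6.2 Supplementary Lemmas

**Lemma 6.1 (Small-Ball Bound).** Suppose Assumption 3.2(1)–(2) holds. Let $a$ be $\mathcal F_{t-1}$-measurable, and let $y-U_t$ be $\mathcal G_t$-measurable. On the event $\|a\|^2\leq\kappa a'\Sigma a/2$,
$$\mathbb E[\varphi(a'y)\mid\mathcal F_{t-1}]\geq c_0\min(1,a'\Sigma a),$$
where $c_0>0$ depends only on $\kappa$.

*Proof.* All expectations are conditional on $\mathcal F_{t-1}$. Assume $\sigma^2=a'\Sigma a>0$. Let $y^*$ be a conditionally independent copy of $y$ given $\mathcal G_t$, and put $z=a'(y-y^*)/\sigma$. Then $\mathbb Ez^2\geq\kappa$ and $\mathbb E(z^2+z^4)\leq c$.

Since $z^2=\varphi(z)^{1/2}|z|\max(1,|z|)$, Cauchy–Schwarz gives $\mathbb E\varphi(z)\geq\kappa^2/c$. Finally,
$$\min(1,\sigma^2)\varphi(z)\leq\varphi(\sigma z)\leq2\varphi(a'y)+2\varphi(a'y^*).\qquad∎$$

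**Lemma 6.2 (One-Sided Covariance Bound).** Under Assumption 3.2(1), (2) and (4), $\Sigma\preceq c(\hat S+\rho I)$ w.h.p.

*Proof.* Fix a small $\eta>0$ and let $\pi_a=N(a,\eta I/C)$. For $b\in\mathbb R^C$ put
$$\Phi(b)=\sum_{t\in\mathcal T_1}\Big\{\tfrac12\mathbb E[\varphi(b'Y_t)\mid\mathcal F_{t-1}]-\varphi(b'Y_t)\Big\}.$$
As in (6.4), $\mathbb Ee^{\Phi(b)}\leq1$. So $\int e^\Phi d\pi_0\leq e^{\eta n}$ with probability at least $1-e^{-\eta n}$. On that event, Jensen's inequality gives, for all $a$ at once,
$$\int\Phi\,d\pi_a\leq\mathrm{KL}(\pi_a\|\pi_0)+\eta n=\frac{C\|a\|^2}{2\eta}+\eta n.\tag{6.8}$$

Let $a'\Sigma a=1$. If $\|a\|^2>\eta$, then $a'(\hat S+\rho I)a>\eta$. Otherwise draw $b\sim\pi_a$. By symmetry, $b'\Sigma b\geq1$ with probability at least $1/2$. By Markov's inequality, $\|b\|^2\leq\kappa/2$ with probability at least $3/4$ if $\eta\leq\kappa/16$. So the lower bound $c_0$ of Lemma 6.1 applies with $\pi_a$-probability at least $1/4$.

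Also, $n^{-1}\sum_{t\in\mathcal T_1}\int\varphi(b'Y_t)\,d\pi_a\leq a'\hat Sa+\eta B^2$ on the event of Assumption 3.2(4). Inserting both bounds in (6.8) gives
$$a'\hat Sa+\frac{\rho\|a\|^2}{2\eta}\geq\frac{c_0}8-\eta(1+B^2)\geq\frac{c_0}{16}$$
for small $\eta$. ∎

**Lemma 6.3 (Capped Exponential Weights).** On every sample path,
$$\operatorname{top}_k(\bar g)\leq2\sum_{t<3n}\omega_t'g_t+k\log(ed/k).$$

*Proof.* Let $h(x)=e^x$ for $x\leq0$ and $h(x)=1+x$ for $x>0$. Put
$$\Phi(z)=\min_\gamma\Big\{k\gamma+\sum_jh(z_j-\gamma)\Big\}.$$
Then $\Phi(0)=k\log(ed/k)$. Since $h(x)\geq\max(x,0)$, also $\Phi(z)\geq\operatorname{top}_k(z)$.

At $z=\sum_{2n<u<t}g_u$, the first-order condition shows that $\gamma_t$ is a minimizer, and $h'(z_j-\gamma_t)=\omega_{jt}$. For $u\geq0$, $h'(x+u)\leq e^uh'(x)$. So $h(x+g)\leq h(x)+2gh'(x)$ for $g\in[0,1]$, and $\Phi(z+g_t)\leq\Phi(z)+2\omega_t'g_t$. Sum over $t$. ∎

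**Lemma 6.4 (Largest Coordinates of a Martingale).** Let $z_t\in\mathbb R^d$ be martingale differences, with conditional expectations denoted $\mathbb E_{t-1}$. Suppose that either

(i) $q_{jt}$ is predictable and $\mathbb E_{t-1}e^{uz_{jt}}\leq e^{u^2q_{jt}/2}$ for all $u$, or

(ii) $q_{jt}=z_{jt}^2+\mathbb E_{t-1}z_{jt}^2$.

Put $q_j=\sum_tq_{jt}$. Then for every $\Upsilon>0$,
$$\mathbb E\Big[\Big\|\sum_tz_t\Big\|_{(s)}1\{\operatorname{top}_k(q)\leq\Upsilon\}\Big]\leq4\sqrt\Upsilon .$$

*Proof.* In both cases the running product of $\exp(uz_{jt}-u^2q_{jt}/2)$ is a supermartingale. In case (ii) this follows from $e^{x-x^2/2}\leq1+x+x^2/2$, as in Delyon (2009).

Let $\theta=\Upsilon/k$, and let $\sigma_j$ be the first time that the running sum of $q_{jt}$ exceeds $\theta$, or infinity if there is none. Put $y_j=\sum_{t<\sigma_j}z_{jt}$. The maximal inequality for supermartingales gives $\mathrm P(|y_j|>x)\leq2e^{-x^2/(2\theta)}$. With $a=2\theta\log(d/s)$,
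$$\mathbb E\|y\|_{(s)}^2\leq sa+\sum_j\mathbb E(y_j^2-a)_+\leq2s\theta\log(d/s)+4s\theta\leq4\Upsilon .$$

On the event $\operatorname{top}_k(q)\leq\Upsilon$, fewer than $k$ indices have $\sigma_j<\infty$, so their $q_j$ sum to at most $\Upsilon$.

In case (i), the remainder $(\sum_{t\geq\sigma_j}z_{jt})_j$ is a vector martingale. Its total predictable variance is at most $\Upsilon$ on this event. Stop it just before that variance exceeds $\Upsilon$. The stopped martingale is unchanged on the event and has expected squared norm at most $\Upsilon$.

In case (ii), the same argument applies to the sums over $t>\sigma_j$. The terms at $t=\sigma_j$ have total square at most $\Upsilon$ on the event. The triangle inequality completes the proof. ∎

**Lemma 6.5 (Fano Bound).** There is an absolute $c_2>0$ with the following property. Let $P_\beta$ be laws indexed by the $s_0$-sparse vectors in $\mathbb R^{d_0}$ of a given norm. Suppose that $\mathrm{KL}(P_\beta\|Q)\leq c_2s_0\log(ed_0/s_0)$ for one law $Q$ and all $\beta$. Then every estimator satisfies $P_\beta(\|\tilde\beta-\beta\|^2\geq c_2\|\beta\|^2)\geq1/4$ for some $\beta$.

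*Proof.* Consider the vectors with $s_0$ nonzero entries of equal magnitude and arbitrary signs. The Varshamov–Gilbert greedy packing gives $m\geq2$ of them, with $\log m\geq cs_0\log(ed_0/s_0)$ and pairwise squared distances at least $c\|\beta\|^2$.

If the conclusion failed for small $c_2$, the nearest packing point would identify a uniformly drawn $\beta$ with probability at least $3/4$. Under $Q$, this probability is $1/m$. By data processing, the largest divergence would then be at least that of Bernoulli$(3/4)$ from Bernoulli$(1/m)$, which exceeds $(\log m)/8$. This contradicts the hypothesis for small $c_2$. ∎
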